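# Geometric Convergence of Fractional-Momentum Nash Equilibrium Seeking: The Numerical Range Determines the Acceleration Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much momentum can accelerate the computation of a Nash equilibrium (NE) in strongly monotone games that need not have a potential. We assume that the numerical range of the Jacobian of the game mapping lies, almost everywhere on $\mathbb R^n$, in a known compact convex set $\Omega$ with condition number $\kappa$. When $\Omega$ is a truncated sector of half-angle $\theta$ with its vertex at the monotonicity constant, a momentum method of fractional order reaches relative accuracy $\epsilon$ from any starting point with $O(\kappa^{\pi/(2\pi-2\theta)}\log(\kappa/\epsilon))$ evaluations of the game mapping. For general $\Omega$, we give an explicit quantity $\mathcal T(\Omega)\in[\sqrt\kappa,\kappa]$ and a method that uses $\mathcal T(\Omega)\kappa^{o(1)}$ evaluations per digit. Conversely, when $\mathcal T(\Omega)$ is large, every deterministic method based on such evaluations needs order $\mathcal T(\Omega)$ of them per digit, even on quadratic games, provided there are sufficiently many agents. Nonlinear and quadratic games therefore have the same acceleration exponent. The methods allow convex action constraints and run over time-varying strongly connected digraphs.

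## I. Introduction

Nash equilibrium computation is a basic task in markets, communication networks and other systems of self-interested agents. In large systems, each agent can evaluate only the gradient of its own cost, and it learns the other actions through a network. Each evaluation of the game mapping then requires communication, so the number of evaluations matters.

Distributed methods with geometric rates are available for strongly monotone games over static and time-varying graphs [2], [3]. Nguyen, Nguyen and Nedić [1] add heavy-ball momentum to consensus-based gradient play and prove geometric convergence over time-varying digraphs for weakly coupled games. They observe acceleration in simulations, but their rate bound does not show it. This raises the question of which games momentum can accelerate, and by how much.

The two extreme cases are classical. Potential games need order $\sqrt\kappa$ evaluations per digit [4], while general strongly monotone games need order $\kappa$ [5], [6]. Between them, optimal rates for *affine* mappings are governed by conformal maps of sets containing the spectrum or the numerical range [7], [8]. The closest work to ours is that of Azizian et al. [6], who apply this theory to games. Their accelerated rates hold for affine mappings and locally near an equilibrium.

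Global acceleration for nonlinear games has relied on further structure. Reference [9] assumes a known splitting into a gradient and a monotone part, and [10], [11] treat two-player saddle-point problems. Without a potential, the standard momentum dynamics can be unstable [12], [13].

**Contributions.** We show that the exponent predicted by the linear theory holds globally for nonlinear games. The only structural information used is a convex set $\Omega$ containing the numerical range of the Jacobian.

1. For a sector of half-angle $\theta\in[0,\pi/2]$ with its vertex at the monotonicity constant, a single-loop method converges with time constant $O(\kappa^{\pi/(2\pi-2\theta)})$ (Theorem 1). For fixed $\theta\in(0,\pi/2)$, we know of no earlier global bound of order $o(\kappa)$ on this class.
2. For every convex $\Omega$, a nested version needs $\mathcal T(\Omega)\kappa^{o(1)}$ evaluations per digit, where $\mathcal T(\Omega)$ is defined in (2) (Theorem 2).
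3. No deterministic method that evaluates the game mapping at one joint action at a time improves on the order $\mathcal T(\Omega)$ uniformly in the number of agents (Theorem 3). In this model, the time constant of Theorem 1 is optimal up to an absolute factor.

The main difficulty is that proofs of acceleration use the potential as a Lyapunov function, and here there is none. We extend the trajectory to a surface by solving an elliptic equation, and integrate the pointwise Jacobian condition over that surface. The resulting inequality (Lemma 2) replaces the potential with no loss in the angle.

Several tools come from earlier work. Lemma 2 is a multiplier inequality in the sense of Zames and Falb [14]. We use it with the homotopy argument of [15], following the control-theoretic view of algorithms in [16]. The usual non-even multipliers for vector nonlinearities require a gradient mapping [17], while ours does not. A related notion of nonlinear phase appears in [18], and half-plane extensions are standard for nonlocal operators [19]. We also use fractional convolution weights [20], a correction step of Tseng's type [5], and proximal outer loops [21].

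Section II formulates the problem, and Section III presents the algorithm. Section IV proves the upper and lower bounds. Section V gives examples, and Section VI concludes.

**Notations.** The imaginary unit is $\mathrm i$, and $\zeta^{\mathsf H}$ is the conjugate transpose of $\zeta$. The numerical range of a real matrix $A$ is
$$W(A)=\{\zeta^{\mathsf H}A\zeta:\ \zeta\in\mathbb C^n,\ \|\zeta\|=1\}.$$
It satisfies $\|A\|\le2\max_{\lambda\in W(A)}|\lambda|$. We write $\Sigma_\theta=\{re^{\mathrm i\phi}:r\ge0,\ |\phi|\le\theta\}$. The projection onto a closed convex set $X$ is $\Pi_X$, and its normal cone is $N_X$. The Fourier transform is $\hat v(\omega)=\int v(t)e^{-\mathrm i\omega t}dt$, and $H^1$ is the Sobolev space of functions $\mathbb R\to\mathbb R^n$. The letter $C$ denotes absolute constants, which may change from line to line.

## II. Problem Formulation

Consider $m$ agents. Agent $i$ has a nonempty closed convex action set $X_i\subseteq\mathbb R^{n_i}$ and a cost $J_i:\mathbb R^n\to\mathbb R$ that is differentiable in $x_i$, where $n=\sum_in_i$. Let $X=X_1\times\dots\times X_m$. The game mapping is
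$$F(x)=(\nabla_1J_1(x),\dots,\nabla_mJ_m(x)).$$

A *shape* is a compact convex subset $\Omega$ of the open right half-plane that is symmetric about the real axis and has more than one point. We set
$$\mu=\min_{\lambda\in\Omega}\operatorname{Re}\lambda,\qquad L=\max_{\lambda\in\Omega}|\lambda|,\qquad\kappa=L/\mu .$$

**Assumption 1.** The game has shape $\Omega$. That is, $F$ is Lipschitz continuous and $W(\nabla F(x))\subseteq\Omega$ for almost every $x\in\mathbb R^n$.

**Remark 1.** Assumption 1 implies that $F$ is $\mu$-strongly monotone and $2L$-Lipschitz. Conversely, every game whose mapping is strongly monotone and Lipschitz on $\mathbb R^n$ has some shape. The NE $x^*$ exists, is unique, and is characterized by $0\in F(x^*)+N_X(x^*)$ [24, Theorem 2.3.3].

The basic shapes are the truncated sectors
$$\Omega_\theta=\{\lambda\in\mu+\Sigma_\theta:\ |\lambda|\le L\},\qquad \theta\in[0,\pi/2],\qquad p=2-\frac{2\theta}{\pi}\in[1,2].\tag{1}$$
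The case $\theta=0$ describes games with a strongly convex exact potential. The case $\theta=\pi/2$ describes all strongly monotone Lipschitz games.

A general shape may have a different angle at each scale. Let
$$\vartheta(r)=\max\{|\arg(\lambda-\mu)|:\ \lambda\in\Omega,\ |\lambda-\mu|=r\},$$
with $\vartheta(r)=0$ if there is no such $\lambda$. Since $\Omega$ is convex and contains $\mu$, the function $\vartheta$ is nonincreasing. Define
$$\mathcal T(\Omega)=\exp\left(\int_\mu^L\frac{\pi}{2(\pi-\vartheta(r))}\,\frac{dr}{r}\right)\in[\sqrt\kappa,\kappa].\tag{2}$$
For $\Omega_\theta$ we have $\vartheta\le\theta$, with equality on $(0,L-\mu]$. Hence
$$\tfrac12\kappa^{1/p}\le\mathcal T(\Omega_\theta)\le\kappa^{1/p}\qquad\text{for }\kappa\ge2.\tag{3}$$

An *evaluation* is the computation of $F$ at one point of $\mathbb R^n$. Each agent computes its own block.

## III. Distributed Nash Equilibrium Seeking

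The agents know $m$ and $\Omega$, and they communicate in synchronous rounds.

**Assumption 2.** The directed communication graph of every round is strongly connected.

To evaluate $F$, the agents *flood* their blocks of the evaluation point. In each round, every agent forwards all blocks of that point that it holds. A block reaches at least one new agent per round until all agents hold it, so $m-1$ rounds suffice. No mixing weights or out-degrees are needed.

Suppose that the shape is $\Omega_\theta$. For $\sigma\in(0,1]$, let $\beta=e^{-6\sigma}$ and define, for $|z|<1/\beta$,
$$u(z)=5+\frac{1+\beta z}{1-\beta z},\qquad G(z)=u(z)^p=\sum_{j\ge0}G_jz^j.$$
We use the principal power, which is well defined because $\operatorname{Re}u>5$. The momentum weights and the step-size are
$$w_j=\frac{G_j}{G(1)},\qquad\alpha=\frac{w_0}{(1-w_0)\mu}.\tag{4}$$

> **Algorithm 1: DNE-FM (fractional momentum)**
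>
> Every agent $i$ selects $\bar x_i\in\mathbb R^{n_i}$ and sets $\xi_i^k=\bar x_i$ for $k<0$.
>
> **For** $k=0,1,\dots$, every agent $i$ does the following:
>
> 1. Computes $y_i^k=\frac1{1-w_0}\sum_{j\ge1}w_j\xi_i^{k-j}$ and $\tilde x_i^k=(1-w_0)y_i^k+w_0\xi_i^{k-1}$.
> 2. Floods $\tilde x_i^k$ and computes $x_i^k=\Pi_{X_i}[y_i^k-\alpha\nabla_iJ_i(\tilde x^k)]$.
> 3. Floods $x_i^k$ and computes $g_i^k=(y_i^k-x_i^k)/\alpha+\nabla_iJ_i(x^k)-\nabla_iJ_i(\tilde x^k)$.
> 4. Stores $\xi_i^k=x_i^k-g_i^k/\mu$.

The weights sum to one, so Step 1 is a finite computation. The algorithm approximates the implicit recursion
$$x^k=\sum_{j\ge0}w_j\xi^{k-j}.$$
This filter has order one when $p=1$. When $p=2$ it has order two, as in the heavy-ball and Nesterov methods. In between, its order is fractional and is matched to the angle of the game.

## IV. Geometric Convergence of DNE-FM

In Subsections A and B, the shape is $\Omega_\theta$ and $\sigma\in(0,1]$.

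### A. Preliminaries

For a sequence $a=(a^k)_{k\ge0}$, define
$$\|a\|_{\sigma,K}^2=\sum_{k=0}^Ke^{2\sigma k}\|a^k\|^2,\qquad a^\sharp(\omega)=\sum_{k\ge0}a^ke^{(\sigma-\mathrm i\omega)k}.$$
We write $\|a\|_\sigma$ when $K=\infty$. Convolution with $(G_j)$ multiplies $a^\sharp$ by $G^\sharp(\omega)=G(e^{\sigma-\mathrm i\omega})$.

**Lemma 1.** The weights $w_j$ are nonnegative and sum to one. Moreover,
$$G_0\le36,\qquad w_0\le(18\sigma)^p,\qquad G(e^\sigma)\le49\sigma^{-2},\qquad\sum_jw_je^{2\sigma j}\le\tfrac94 .$$
The tails $\tau^k=\sum_{j>k}w_j$ satisfy $\|\tau\|_\sigma\le2\sigma^{-1/2}$.

*Proof.* We have $u(z)=6(1-2\beta z/3)/(1-\beta z)$. Thus $\log u$ has positive Taylor coefficients, and so does $G=\exp(p\log u)$. Also $G_0=6^p$ and $u(e^s)=5+\coth((6\sigma-s)/2)$. The displayed bounds follow from $1/t\le\coth t\le1+1/t$ and $\coth2\sigma\le\frac32\coth3\sigma$. Finally, $\tau^k\le\frac94e^{-2\sigma(k+1)}$, which gives $\|\tau\|_\sigma^2\le81/(32\sigma)$. ∎

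The next lemma takes the place of a potential function. Define
$$M_0(\omega)=\mathrm i\omega\cos\theta+\sqrt{\sigma^2+\omega^2\sin^2\theta},\qquad M(\omega)=M_0(\omega)+\sigma^2+\omega^2.$$
Note that $|M_0(\omega)|=\sqrt{\sigma^2+\omega^2}$ and $M(-\omega)=\overline{M(\omega)}$. By this symmetry, the integrals in (5) and (8) below are real.

**Lemma 2.** Let $\Phi:\mathbb R^n\to\mathbb R^n$ be continuously differentiable and Lipschitz, with $\Phi(0)=0$ and $W(\nabla\Phi(x))\subseteq\Sigma_\theta$ for all $x$. For $v\in H^1$, let $f(t)=e^{\sigma t}\Phi(e^{-\sigma t}v(t))$. Then $f\in H^1$ and
$$\int_{\mathbb R}\hat f^{\mathsf H}M\hat v\,d\omega\ge0.\tag{5}$$

*Proof.* Let $D=\partial_t-\sigma$. The norm of $f(t)$ is at most a constant times that of $v(t)$, and $Df=\nabla\Phi(e^{-\sigma t}v)\,Dv$. Thus $f\in H^1$ and $\langle Df,Dv\rangle\ge0$ almost everywhere. By Plancherel's identity,
$$\int(\sigma^2+\omega^2)\hat f^{\mathsf H}\hat v\,d\omega\ge0.$$
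It remains to prove (5) with $M_0$ in place of $M$. We may assume $\theta>0$, since the case $\theta=0$ follows by letting $\theta\downarrow0$.

Put $s=\sin\theta$ and $c=\cos\theta$. Suppose that $W(A)\subseteq\Sigma_\theta$ and $a,b\in\mathbb R^n$. Then $\lambda=(a+\mathrm ib)^{\mathsf H}A(a+\mathrm ib)$ lies in $\Sigma_\theta$, so
$$\langle Aa,sa+cb\rangle+\langle Ab,sb-ca\rangle=s\operatorname{Re}\lambda-c\operatorname{Im}\lambda\ge0.\tag{6}$$

Define $\nu(\omega)=\big(c\sigma+\sqrt{\sigma^2+s^2\omega^2}\big)/s$. This function is even, satisfies $\nu\ge\max\{\sigma,|\omega|\}$, and solves $s\nu^2-2c\sigma\nu=s(\sigma^2+\omega^2)$. Consequently,
$$M_0=s\nu+c(\mathrm i\omega-\sigma),\qquad\nu M_0=(-\mathrm i\omega-\sigma)\big(s(\mathrm i\omega-\sigma)-c\nu\big).\tag{7}$$

Extend $v$ and $f$ to the half-plane $y\ge0$ by
$$\hat V(\omega,y)=e^{-\nu(\omega)y}\hat v(\omega),\qquad Y(t,y)=e^{\sigma t}\Phi(e^{-\sigma t}V(t,y)).$$
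The function $V$ is real. The map $y\mapsto V(\cdot,y)\in H^1$ is continuous for $y\ge0$ and differentiable for $y>0$. Since $\nabla\Phi$ is bounded and continuous, the same holds for $y\mapsto Y(\cdot,y)\in L^2$.

With $A=\nabla\Phi(e^{-\sigma t}V)$, the chain rule gives $DY=A\,DV$ and $Y_y=AV_y$. Relation (6) therefore yields
$$\langle DY,\,sDV+cV_y\rangle+\langle Y_y,\,sV_y-cDV\rangle\ge0 .$$
Integrating in $t$ and using Plancherel's identity and (7), we obtain
$$\int\big(\hat Y^{\mathsf H}\nu M_0\hat V-\hat Y_y^{\mathsf H}M_0\hat V\big)\,d\omega\ge0 .$$
The left side equals $-I'(y)$, where $I(y)=\int\hat Y^{\mathsf H}M_0\hat V\,d\omega$. Thus $I$ is nonincreasing. Since $\nu\ge\sigma$, we have $I(y)\to0$ as $y\to\infty$. Hence $I(0)\ge0$, as required. ∎

To pass to discrete time, define
$$E(\omega)=\sum_{j\in\mathbb Z}\frac1{M(\omega+2\pi j)},\qquad P(\omega)=\frac1{E(\omega)}.$$
The series converges uniformly on compact sets, and each term has positive real part. So $E$ and $P$ are continuous and $2\pi$-periodic, with positive real parts. The next lemma shows that the phase lead of $P$ offsets enough of the phase lag of the momentum filter.

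**Lemma 3.** For $|\omega|\le\pi$,
$$\operatorname{Re}(PG^\sharp)\ge\tfrac18|P|,\qquad\tfrac14\sqrt{\sigma^2+\omega^2}\le|P|\le60 .$$

*Proof.* By symmetry and continuity, it suffices to take $0<\omega<\pi$.

*Bounds on $|P|$.* Write $E=1/M+S$, where $S$ collects the terms with $j\ne0$. For $|\omega'|\ge\pi$, we have $\operatorname{Re}M(\omega')\ge\omega'^2$ and $|\operatorname{Im}M(\omega')|\le|\omega'|$, so $|\arg M(\omega')|\le\pi/6$. Hence
$$|\arg S|\le\frac\pi6,\qquad|S|\le\sum_{j\ne0}\frac1{(\omega+2\pi j)^2}\le\frac14-\frac1{\pi^2}<0.15 .$$
Since $|M(\omega)|\le15$, it follows that $|E|\le4/|M|$. Together with $|M|\ge|M_0|$, this gives the lower bound on $|P|$. The term $j=-1$ alone gives $\operatorname{Re}E\ge\cos(\pi/6)/47>1/60$, which proves the upper bound.

*Comparison of phases.* At $z=e^{\sigma-\mathrm i\omega}$,
$$u=5+\frac{\sinh5\sigma-\mathrm i\sin\omega}{\cosh5\sigma-\cos\omega}.$$
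Let $\phi=-\arg u\in(0,\pi/2)$, let $\psi=\arg M$, and put $t=\omega+2\sigma/\omega$. Then
$$\cot\phi\ge5\tan(\omega/2)+5\sigma/\omega\ge\tfrac52t .$$
We also have $\cot\phi\le(\pi/2-\phi)/(2\phi/\pi)$. Since $5/\pi>\pi/2$, these two bounds give
$$\phi\le\frac{\pi/2}{1+\pi t/2}.$$

Let $\psi_0=\pi/2-\theta=(p-1)\pi/2$. Then $M=\omega e^{\mathrm i\psi_0}+b$ for a real $b\in(0,t\omega]$. Therefore $0\le\psi\le\psi_0$ and $\omega\sin(\psi_0-\psi)=b\sin\psi$. This implies $\frac2\pi(\psi_0-\psi)\le t\psi$, and so
$$\psi\ge\frac{\psi_0}{1+\pi t/2}\ge(p-1)\phi .$$
Thus the angle $\chi=p\phi-\psi$ lies in $[\phi-\psi,\phi]\subset(-\pi/2,\pi/2)$.

*The main term.* We claim that $|G^\sharp|\cos\chi\ge1$. Since $|G^\sharp|\ge|u|$, it suffices to bound $|u|\cos\chi$ at the two endpoints of the interval for $\chi$. At these endpoints,
$$|u|\cos\phi\ge5,\qquad|u|\cos(\phi-\psi)\ge5\cos\psi+|\operatorname{Im}u|\sin\psi .$$
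The claim is immediate if $\cos\psi\ge1/5$. Otherwise $\sigma+\omega^2\le\operatorname{Re}M<\omega/4$, so $\omega<1/4$ and $\sigma<\omega/4$. In that case $\cosh5\sigma-\cos\omega\le2\omega^2$ and $|\operatorname{Im}u|\ge1/(4\omega)\ge1$, and the claim again follows.

*The remainder.* We show that
$$\operatorname{Re}(G^\sharp\bar E)=\frac{|G^\sharp|\cos\chi}{|M|}+\operatorname{Re}(G^\sharp\bar S)\ge\frac{|G^\sharp|\cos\chi}{2|M|}.$$
If $\phi\le\pi/6$, then $|\arg G^\sharp|\le\pi/3$, so $\operatorname{Re}(G^\sharp\bar S)\ge0$.

If $\phi>\pi/6$, then $\omega<t<1$, so $|M|\le2(\sigma+\omega)\le2t$. Since $\chi\in[\phi-\pi/2,\phi]$,
$$\cos\chi\ge\cos\phi\sin\phi\ge\tfrac14\cot\phi\ge\tfrac58t\ge2|S||M| .$$
This proves the inequality in both cases.

Combining the estimates gives $\operatorname{Re}(G^\sharp\bar E)\ge1/(2|M|)\ge|E|/8$. Division by $|E|^2$ completes the proof. ∎

### B. Convergence Results

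Call a pair $(q,h)$ *admissible* if, for some $x\in X$ and $g\in F(x)+N_X(x)$,
$$q=x-x^*,\qquad h=\frac{g-\mu q}{\mu G(1)} .$$
The pair $(0,0)$ is admissible, and every admissible pair satisfies $\langle q,h\rangle\ge0$. For every $b\in\mathbb R^n$, exactly one admissible pair solves $q+G_0h=b$. Indeed, this equation reads $(1-w_0)q+w_0g/\mu=b$, which is a strongly monotone variational inequality.

**Proposition 1.** Let $(q^k,h^k)$, $k\ge0$, be admissible pairs with $\|q\|_\sigma$ and $\|h\|_\sigma$ finite. Then
$$\int_{-\pi}^{\pi}(h^\sharp)^{\mathsf H}Pq^\sharp\,d\omega\ge0.\tag{8}$$

*Proof.* Since $P$ is bounded and $(0,0)$ is admissible, we may truncate and assume that both sequences have finite support. Extend them by zero to $k<0$.

We first prove (8) when $h^k=\Phi(q^k)$ for a map $\Phi$ as in Lemma 2. Define $v$ by $\hat v=Pq^\sharp/M$. This transform is bounded and is $O(\omega^{-2})$, so $v$ is a real function in $H^1$. By the definition of $P$,
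$$\sum_j\hat v(\omega+2\pi j)=q^\sharp(\omega).$$
Fourier inversion gives $v(k)=e^{\sigma k}q^k$ for every integer $k$. The function $f$ of Lemma 2 therefore satisfies $f(k)=e^{\sigma k}h^k$. Since $f\in H^1$, its transform is integrable, and $\sum_j\hat f(\omega+2\pi j)=h^\sharp(\omega)$ almost everywhere. As $M\hat v=Pq^\sharp$ is periodic, (5) becomes (8).

Next let $\Phi$ be merely Lipschitz, with $\Phi(0)=0$ and $W(\nabla\Phi)\subseteq\Sigma_\theta$ almost everywhere. Mollifying $\Phi$ and subtracting the value at zero preserves these properties, because $\Sigma_\theta$ is closed and convex. So (8) holds for such $\Phi$ by passing to the limit.

Finally, write $g^k=F(x^k)+n^k$ with $n^k\in N_X(x^k)$, and let $n^*=-F(x^*)$. For $\eta>0$, consider
$$B_\eta(x)=F(x)-\mu x+(x-\Pi_Xx)/\eta .$$
The last term is the Lipschitz gradient of a convex function. Hence $W(\nabla B_\eta)\subseteq\Sigma_\theta$ almost everywhere. Also,
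$$B_\eta(x^k+\eta n^k)\to g^k-\mu x^k,\qquad B_\eta(x^*+\eta n^*)\to-\mu x^*\qquad(\eta\downarrow0).$$
Apply the preceding case to
$$\Phi(q)=\frac{B_\eta(x^*+\eta n^*+q)-B_\eta(x^*+\eta n^*)}{\mu G(1)}$$
and to the finitely supported sequence $q^k+\eta(n^k-n^*)$. Letting $\eta\downarrow0$ proves (8). ∎

We now show that the implicit recursion is stable under errors.

**Proposition 2.** Let $g^k\in F(x^k)+N_X(x^k)$ and $\xi^k=x^k-g^k/\mu$ for $k\ge0$. Let $\xi^k=\bar x$ for $k<0$, and put $R=\|\bar x-x^*\|$. Define
$$\varepsilon^k=x^k-\sum_{j\ge0}w_j\xi^{k-j},\qquad\Delta\xi^k=\xi^k-\xi^{k-1},\qquad D_K=\|\varepsilon\|_{\sigma,K}+2\sigma^{-1/2}R .$$
Then, for every $K\ge0$,
$$\|x-x^*\|_{\sigma,K}+\|\xi-x^*\|_{\sigma,K}\le C\sigma^{-5/2}D_K,\tag{9}$$
$$w_0\|\Delta\xi\|_{\sigma,K}\le15000\,D_K.\tag{10}$$

*Proof.* The pairs $q^k=x^k-x^*$ and $h^k=(x^*-\xi^k)/G(1)$, $k\ge0$, are admissible. They satisfy
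$$q+G*h=d,\qquad d^k=\varepsilon^k+\tau^k(\bar x-x^*).$$
By Lemma 1, $\|d\|_{\sigma,K}\le D_K$.

We first show that every input $d$ of finite norm produces an output $h$ of finite norm. For $s\in[0,1]$, let $G^{[s]}(z)=(1-s)G_0+sG(z)$, and consider
$$q+G^{[s]}*h=d\tag{11}$$
with admissible pairs. The constant coefficient of $G^{[s]}$ is $G_0$. So (11) has a unique solution, and $(q^k,h^k)$ depends only on $d^0,\dots,d^k$. Call $s$ *stable* if $\|d\|_\sigma<\infty$ implies $\|h\|_\sigma<\infty$.

If $s$ is stable and $\|d\|_\sigma<\infty$, then $\|q\|_\sigma<\infty$ as well. Proposition 1 gives
$$\int_{-\pi}^\pi\operatorname{Re}\big(P\,(G^{[s]})^\sharp\big)\|h^\sharp\|^2d\omega\le\int_{-\pi}^\pi|P|\,\|h^\sharp\|\,\|d^\sharp\|\,d\omega.\tag{12}$$
Both $\operatorname{Re}P$ and $\operatorname{Re}(PG^\sharp)$ are continuous and positive. Hence $\|h\|_\sigma\le B\|d\|_\sigma$ for a constant $B$ that does not depend on $s$. By truncating the input after time $K$, we obtain $\|h\|_{\sigma,K}\le B\|d\|_{\sigma,K}$ for every input $d$.

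The value $s=0$ is stable, because $\langle q^k,h^k\rangle\ge0$ gives $G_0\|h^k\|\le\|d^k\|$. Suppose that $s$ is stable and $|s'-s|\,B\,G(e^\sigma)\le1/2$. A solution for $s'$ is also a solution for $s$, with input $d-(s'-s)(G-G_0)*h$. Thus
$$\|h\|_{\sigma,K}\le B\|d\|_{\sigma,K}+\tfrac12\|h\|_{\sigma,K}\qquad\text{for all }K,$$
and $s'$ is stable. After finitely many such steps, $s=1$ is stable.

For $s=1$, relation (12), Lemma 3 and the Cauchy–Schwarz inequality give $\int|P|\|h^\sharp\|^2\le64\int|P|\|d^\sharp\|^2$. By the bounds on $|P|$,
$$\int_{-\pi}^\pi\sqrt{\sigma^2+\omega^2}\,\|h^\sharp\|^2d\omega\le15360\int_{-\pi}^\pi\|d^\sharp\|^2d\omega .$$
Moreover, $|1-e^{\sigma-\mathrm i\omega}|^2\le e(1+e)\sqrt{\sigma^2+\omega^2}$. Using Parseval's identity and truncating the input again, we obtain, with $h^{-1}=0$,
$$\|h\|_{\sigma,K}\le124\,\sigma^{-1/2}D_K,\qquad\|\Delta h\|_{\sigma,K}\le400\,D_K .$$

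Relation (9) follows from $\xi-x^*=-G(1)h$, from $q=d-G*h$, and from $G(1)\le G(e^\sigma)\le49\sigma^{-2}$. For (10), the term $k=0$ contributes at most an additional $R$, so
$$w_0\|\Delta\xi\|_{\sigma,K}\le G_0\|\Delta h\|_{\sigma,K}+R\le15000\,D_K .$$
This completes the proof. ∎

We can now state the main convergence result.

**Theorem 1.** Let Assumptions 1 and 2 hold with $\Omega=\Omega_\theta$, and let $\sigma=10^{-7}\kappa^{-1/p}$. For every starting point $\bar x$, the iterates of DNE-FM satisfy
$$\|x^k-x^*\|\le C\kappa^3\exp\left(-\frac{10^{-7}\,k}{\kappa^{\pi/(2\pi-2\theta)}}\right)\|\bar x-x^*\|\qquad\text{for all }k\ge0.$$
Each iteration uses two evaluations and $2(m-1)$ communication rounds.

*Proof.* The projection in Step 2 gives $g^k\in F(x^k)+N_X(x^k)$, so Proposition 2 applies. By (4) and Steps 1–4,
$$\varepsilon^k=(1-w_0)(x^k-y^k+\alpha g^k)=\frac{w_0}{\mu}\big(F(x^k)-F(\tilde x^k)\big),$$
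$$x^k-\tilde x^k=w_0\Delta\xi^k+\varepsilon^k .$$
Put $\eta=2\kappa w_0$. Lemma 1 gives $\eta\le4\cdot10^{-6}$. Since $F$ is $2L$-Lipschitz, $\|\varepsilon^k\|\le\eta\|x^k-\tilde x^k\|$, and therefore $\|\varepsilon^k\|\le2\eta w_0\|\Delta\xi^k\|$.

By (10), $\|\varepsilon\|_{\sigma,K}\le D_K/2$. Hence $D_K\le4\sigma^{-1/2}R$ for every $K$. Relation (9) now yields $\|x^k-x^*\|\le C\sigma^{-3}e^{-\sigma k}R$, which implies the claim. ∎

**Remark 2.** The constants do not depend on $\theta$, $m$ or $n$, and we have not tried to optimize them. Each agent stores the history of its own block. Restarting every $C\sigma^{-1}\log(2\kappa)$ iterations bounds the length of this history and preserves the order of the rate.

### C. General Shapes

We treat a general shape by applying the sector result at a sequence of scales. A *halving routine* for a game maps any point of $\mathbb R^n$ to a point at most half as far from the NE.

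**Proposition 3.** Let $F$ have shape $\Omega_\theta$, and choose $\sigma\in(0,1]$ with $w_0\le1/2$. Suppose that a halving routine is available for every game with action set $X$ and mapping $F+\alpha^{-1}(\cdot-y)$, $y\in\mathbb R^n$. Then $C\sigma^{-1}\log^2(2/\sigma)$ calls to these routines give a halving routine for $F$.

*Proof.* Let $\eta\in(0,1)$, and set $\check\xi^k=\bar x$ for $k<0$. At iteration $k$, form
$$y^k=\frac1{1-w_0}\sum_{j\ge1}w_j\check\xi^{k-j}.$$
Let $x^k$ denote the exact NE for $F+\alpha^{-1}(\cdot-y^k)$. Starting at $y^k$, use $\lceil\log_2(1/\eta)\rceil$ calls to obtain $\check x^k$ with $\|\check x^k-x^k\|\le\eta\|y^k-x^k\|$. Then store
$$\check\xi^k=y^k+(\check x^k-y^k)/w_0 .$$

The vector $g^k=(y^k-x^k)/\alpha$ lies in $F(x^k)+N_X(x^k)$. The associated point is
$$\xi^k=x^k-g^k/\mu=y^k+(x^k-y^k)/w_0 .$$
It follows that
$$\|\check\xi^k-\xi^k\|\le\eta\|\xi^k-y^k\|\le2\eta\|\xi^k-x^k\| .$$

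In Proposition 2, the error is $\varepsilon^k=\sum_{j=1}^kw_j(\check\xi^{k-j}-\xi^{k-j})$. Lemma 1 and (9) give
$$\|\varepsilon\|_{\sigma,K}\le\tfrac92\eta\|\xi-x\|_{\sigma,K}\le C\eta\sigma^{-5/2}D_K .$$
Take $\eta$ to be a sufficiently small absolute multiple of $\sigma^{5/2}$. Then $D_K\le4\sigma^{-1/2}R$ for all $K$. Since $\check x^k-x^k=w_0(\check\xi^k-\xi^k)$, relation (9) yields $\|\check x^k-x^*\|\le C\sigma^{-3}e^{-\sigma k}R$. This is at most $R/2$ after $C\sigma^{-1}\log(2/\sigma)$ iterations. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold for a shape $\Omega$ with $\kappa\ge16$. There is a deterministic distributed method that, for every $\bar x$ and $\epsilon\in(0,1/2]$, finds $x$ with $\|x-x^*\|\le\epsilon\|\bar x-x^*\|$ using at most
$$\mathcal T(\Omega)\,\exp\!\big(C\sqrt{\log\kappa\,\log\log\kappa}\big)\,\log(1/\epsilon)$$
evaluations. Each evaluation takes $m-1$ communication rounds.

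*Proof.* Fix $Q\ge3$. Let $r_l=\mu Q^l$ and $N=\lceil\log\kappa/\log Q\rceil$. A *level-$l$ game* is a game with shape $\Omega-\mu+r_l$. We construct halving routines for $l=N,N-1,\dots,0$, and let $T_l$ be the number of evaluations used at level $l$.

Since $r_N\ge L$, a level-$N$ mapping is $r_N$-strongly monotone and $4r_N$-Lipschitz. Projected gradient play gives $T_N\le C$.

For $l<N$, put $\theta_l=\max\{\vartheta(r_{l-1}),2/Q\}$ and $p_l=2-2\theta_l/\pi$. Let $\lambda\in\Omega-\mu$, so that $\operatorname{Re}\lambda\ge0$. If $|\lambda|\ge r_{l-1}$, then
$$|\arg(\lambda+r_l/2)|\le|\arg\lambda|\le\vartheta(r_{l-1}).$$
Otherwise $|\arg(\lambda+r_l/2)|\le2/Q$. Therefore
$$\Omega-\mu+r_l\subseteq r_l/2+\Sigma_{\theta_l}.$$

Apply Proposition 3 with vertex $r_l/2$, angle $\theta_l$, and $\sigma$ defined by
$$\coth3\sigma=6(2Q-1)^{1/p_l}-5 .$$
Then $\sigma\le1$ and $w_0=1/(2Q-1)$. Lemma 1 gives $\sigma\ge Q^{-1/p_l}/36$. By (4), $\alpha^{-1}=r_{l+1}-r_l$, so the inner games have level $l+1$. Hence
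$$T_l\le C\,Q^{1/p_l}(\log Q)^2\,T_{l+1}.$$

The function $\varphi(\theta)=\pi/(2\pi-2\theta)$ is increasing, $1$-Lipschitz and at most one on $[0,\pi/2]$. Since $\vartheta$ is nonincreasing, for $2\le l<N$ we have
$$\frac{\log Q}{p_l}\le\int_{r_{l-2}}^{r_{l-1}}\varphi(\vartheta(r))\frac{dr}r+\frac{2\log Q}{Q}.$$
These intervals lie in $[\mu,L]$, and the last term is at most one. For $l=0,1$ we use $Q^{1/p_l}\le Q$. Multiplying the bounds gives
$$T_0\le C^{N+1}Q^2(\log Q)^{2N}\,\mathcal T(\Omega).$$

Choose $\log Q=\sqrt{\log\kappa\,\log\log\kappa}$, and repeat the level-$0$ routine $\lceil\log_2(1/\epsilon)\rceil$ times. This proves the bound.

An evaluation at any level costs one evaluation of $F$. All other operations act on the agents' own blocks, and all loop lengths are fixed in advance. The method is therefore distributed. ∎

### D. Optimality

The lower bound combines three classical tools: Toeplitz operators built from a conformal map (cf. [7], [8]), Ahlfors' length–area method [23], and Nemirovsky's resisting oracle [22].

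**Theorem 3.** Let $\Omega$ be a shape with $\mathcal T(\Omega)>100$, and let $k\ge1$. The following holds for all sufficiently large $m$. For every deterministic method that starts at $0$ and accesses the game through $k$ evaluations, there is a quadratic game of shape $\Omega$, with $m$ agents and unconstrained scalar actions, on which its output $x$ satisfies
$$\|x-x^*\|\ge\frac12\left(1-\frac{100}{\mathcal T(\Omega)}\right)^k\|x^*\|>0 .$$

*Proof.* Let $\Psi(z)=\sum_{j\ge-1}\psi_jz^j$ map the unit disc conformally onto $(\mathbb C\cup\{\infty\})\setminus\Omega$, normalized by $\psi_{-1}<0$. Its coefficients are real by symmetry. Since $\Omega$ is convex, $\Psi$ extends continuously to the unit circle, with values in $\Omega$. It maps $(0,1)$ increasingly onto $(-\infty,\mu)$. Let $\rho\in(0,1)$ be its zero.

*An estimate of $\rho$.* The map $f=\log\frac{1+\Psi^{-1}}{1-\Psi^{-1}}$ sends the complement of $\Omega$ conformally onto the strip $|\operatorname{Im}\zeta|<\pi/2$. It sends $(-\infty,0)$ onto $(0,\ell)$, where $\ell=\log\frac{1+\rho}{1-\rho}$. Let $\mathcal R$ be the part of the strip with $-\pi/2<\operatorname{Re}\zeta<\ell+\pi/2$.

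For $\mu<r<L-\mu$, consider the arc
$$\mathcal C_r=\{\mu+re^{\mathrm i\phi}:\ \vartheta(r)<\phi<2\pi-\vartheta(r)\}.$$
It avoids $\Omega$, passes through $\mu-r<0$, and has its endpoints in $\Omega$. Each half of its image under $f$ starts in $(0,\ell)$ and leaves every compact subset of the strip. So the image has length at least $\pi$ inside $\mathcal R$. By the Cauchy–Schwarz inequality,
$$\pi^2\le2r(\pi-\vartheta(r))\int_{\mathcal C_r\cap f^{-1}(\mathcal R)}|f'(\lambda)|^2\,|d\lambda| .$$
Divide by $2r(\pi-\vartheta(r))$ and integrate in $r$. Since $\mathcal R$ has area $\pi(\ell+\pi)$ and $\kappa>2$,
$$\ell+\pi\ge\int_\mu^{L-\mu}\frac{\pi}{2(\pi-\vartheta(r))}\frac{dr}r\ge\log\frac{\mathcal T(\Omega)}2 .$$
It follows that $1-\rho\le2e^{-\ell}\le100/\mathcal T(\Omega)$.

*A hard matrix.* Let $T_{ij}=\psi_{j-i}$ for $i,j\ge1$, where $\psi_j=0$ for $j<-1$. This Toeplitz operator is bounded on $\ell^2$. For every unit vector $\zeta$,
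$$\zeta^{\mathsf H}T\zeta=\frac1{2\pi}\int_{-\pi}^\pi\Psi(e^{\mathrm i\omega})\Big|\sum_j\zeta_je^{-\mathrm ij\omega}\Big|^2d\omega\in\Omega .$$
Since $\Psi(\rho)=0$, the vector $a=(\rho,\rho^2,\dots)$ solves $Ta=-\psi_{-1}\mathbf e_1$.

Let $T_d$ be the leading $d\times d$ block of $T$, and let $a^{(d)}$ solve $T_da^{(d)}=-\psi_{-1}\mathbf e_1$. Because $T$ is bounded and coercive, Céa's lemma gives $a^{(d)}\to a$ in $\ell^2$. Fix $d>k$ so large that
$$\sum_{j>k}|a_j^{(d)}|^2\ge\tfrac14\rho^{2k}\|a^{(d)}\|^2.\tag{13}$$

*The game.* Let $m\ge d+k+1$. For a matrix $U$ with orthonormal columns $u_1,\dots,u_d\in\mathbb R^m$, define
$$F(x)=Ax+b,\qquad A=UT_dU^{\mathsf T}+\mu(I-UU^{\mathsf T}),\qquad b=\psi_{-1}u_1 .$$
Then $W(A)\subseteq\Omega$ and $x^*=Ua^{(d)}\ne0$. This is the game mapping for the costs
$$J_i(x)=\tfrac12A_{ii}x_i^2+x_i\Big(b_i+\sum_{j\ne i}A_{ij}x_j\Big).$$

Denote the method's queries by $v^1,\dots,v^k$ and its output by $v^{k+1}$. Once $v^j$ is announced, choose $u_j$ orthogonal to $v^1,\dots,v^j$ and to the earlier columns. Choose the remaining columns orthogonal to all $k+1$ points and to the earlier columns.

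Then $U^{\mathsf T}v^j$ is supported on its first $j-1$ coordinates. Since $T$ vanishes below its first subdiagonal, $F(v^j)$ depends only on $v^j$ and $u_1,\dots,u_j$. So the answers can be given as the columns are chosen, and they agree with the final game. The output is orthogonal to $u_j$ for all $j>k$, and (13) completes the proof. ∎

**Remark 3.** By (3), Theorems 1 and 3 show that, for large $\kappa$, the optimal time constant on $\Omega_\theta$ has the exact order $\kappa^{\pi/(2\pi-2\theta)}$. For general shapes, Theorems 2 and 3 determine it up to a factor $\kappa^{o(1)}$. Theorem 3 does not cover randomized methods, a fixed number of agents, or steps in which the agents evaluate their gradients at different points. We do not claim that the number of communication rounds is optimal.

## V. Examples

**Nearly potential games.** Suppose that the skew-symmetric part of $\nabla F$ has norm at most $\delta\le L/2$, and that $\kappa\ge2$. The corresponding shape is
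$$\Omega=\{\lambda:\ \operatorname{Re}\lambda\ge\mu,\ |\operatorname{Im}\lambda|\le\delta,\ |\lambda|\le L\}.$$
Here $\vartheta(r)=\pi/2$ for $r\le\delta$, and $\vartheta(r)\le\arcsin(\delta/r)$ for $r>\delta$. By (2), $\mathcal T(\Omega)$ has order
$$\sqrt{L(\mu+\delta)}/\mu .$$
Up to logarithms, this is the bound of [10] for two-player saddle-point problems with equal moduli. Theorem 2 attains it, up to $\kappa^{o(1)}$, for general-sum games with any number of agents.

**The games of [1].** Let $L_1$ and $L_2$ be the Lipschitz constants of the agents' gradients with respect to their own action and the other actions, respectively. The coupling condition in [1] implies $\mu>\sqrt2\,mL_2$. The diagonal blocks of $\nabla F$ are symmetric, so we may take $\delta=\sqrt m\,L_2<\mu$. Theorem 2 then gives $m(L_1/\mu)^{1/2+o(1)}$ communication rounds per digit.

By comparison, the rate guaranteed in [1] is the spectral radius of a nonnegative matrix with a diagonal entry of at least $1-2\mu/(mL_1)$. That guarantee therefore requires at least order $mL_1/\mu$ rounds per digit. Our method uses more memory than the method of [1], and it requires common parameters.

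**Nash–Cournot games with asymmetric cross-price effects.** Consider the costs
$$J_i(x)=c_i(x_i)-(\bar P-\Xi Bx)^{\mathsf T}B_ix_i,\qquad B=[B_1,\dots,B_m].$$
In [1], the functions $c_i$ are quadratic and $\Xi$ is diagonal. Let instead each $c_i$ be any $\mu$-strongly convex function with a Lipschitz gradient, and let $W(\Xi)\subseteq\Sigma_\theta$. Then
$$\nabla F=\operatorname{blkdiag}\big(\nabla^2c_i+B_i^{\mathsf T}\Xi^{\mathsf T}B_i\big)+B^{\mathsf T}\Xi B$$
has its numerical range in $\mu+\Sigma_\theta$, however strong the coupling is. For instance, every positive multiple of $\begin{pmatrix}1&1\\0&1\end{pmatrix}$ has $\theta=\pi/6$. Theorem 1 then gives the time constant $O(\kappa^{3/5})$.

**Cyclic monotonicity of finite order.** A mapping $\Phi$ is $N$-cyclically monotone if
$$\sum_{j=1}^N\langle\Phi(x_j),x_j-x_{j+1}\rangle\ge0\qquad\text{whenever }x_{N+1}=x_1.$$
This property passes to the Jacobian wherever it exists. Asplund [25] proved that a matrix has it if and only if its numerical range lies in $\Sigma_{\pi/N}$. Thus, for Lipschitz games in which $F-\mu I$ is $N$-cyclically monotone, the optimal time constant in the model of Theorem 3 has order
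$$\kappa^{N/(2N-2)} .$$
The exponents $1,\frac34,\frac23,\dots$ decrease to the exponent $\frac12$ of potential games.

## VI. Conclusions and Future Work

We have shown that the numerical range of the Jacobian determines the worst-case acceleration exponent for deterministic methods in strongly monotone games with many agents. Momentum of fractional order attains the optimal rate on sectors, globally and under convex constraints. A nested version attains it on every convex shape up to a factor $\kappa^{o(1)}$.

It remains open whether this factor can be removed, whether the method can adapt to an unknown shape, and whether the same rates can be reached with a constant number of stored vectors.
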